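# A SQUARE-ROOT LAW FOR NONLINEAR CONFOUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nonlinear relationships can hide among the projections of a $p$-dimensional regressor, and how hard are they to find? We consider standardized regressors whose independent copies are nearly orthogonal: each moment of $\mathbf x'\tilde{\mathbf x}/\sqrt p$ stays bounded. Any finitely supported prior on directions can be split, at an information cost of order $p^{1/2+\delta}$, into priors under which the index is asymptotically normal for most values of $\mathbf x$. If the lengths of high-rank projections of $\mathbf x$ also concentrate, two results follow. For bounded smooth links, the bias of least squares in *every* direction is close to one of $\exp(4p^{1/2+\delta})$ fixed vectors. For smooth trends, the Hall–Li theorem extends from the flat prior to every prior that gives sufficiently little mass to spherical caps. Near orthogonality alone allows a smoothed version of Li's $\kappa$ measure, or any bounded Lipschitz projection index, to be maximized globally to fixed accuracy in time $\exp(p^{1/2+\delta})$. The exponent $1/2$ is best possible in the first three results. Under the randomized exponential time hypothesis, it is also best possible for maximizing general indices.

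*Key words and phrases.* Cumulants, dimension reduction, linearity condition, metric entropy, nonlinear confounding, projection pursuit, quasi-helix.

## 1. Introduction

In the regression model

$$y=f(\beta'\mathbf x,\varepsilon),\tag{1.1}$$

much depends on whether $E(\mathbf x\mid\beta'\mathbf x)$ is linear. Li (1997) showed that a nonlinear trend between two projections of $\mathbf x$ can bias least squares, conceal lack of fit and invalidate the F-test. He called this *nonlinear confounding* and measured it, along a direction $\mathbf b$, by a number $\kappa_{\mathbf b}$.

Li discussed two ways of dealing with the unknown direction. One is Bayesian: under a flat prior, $\beta$ is unlikely to be confounded [Hall and Li (1993)]. The other is to search over all $\mathbf b$, for which he noted that no efficient method was available. Both lead to the same question. How large can the set of nonlinear trends in a regressor be? The sphere of directions has dimension $p-1$. We show that, for nearly orthogonal regressors, the effective dimension of the problem is about $\sqrt p$.

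Throughout, $E\mathbf x=0$, $E\mathbf x\mathbf x'=I_p$, and limits are taken as $p\to\infty$.

**1.1. A large family of quasi-helices.** The following example shows that $\sqrt p$ dimensions can occur.

EXAMPLE 1.1. Let $\xi,\zeta$ be independent standard normal vectors in $R^q$. Take as regressors their coordinates and all interactions between them:

$$\mathbf x=(\xi,\ \zeta,\ \xi\otimes\zeta),\qquad p=q^2+2q.$$

For unit vectors $\alpha,\gamma\in R^q$, put $\beta=(\alpha,\gamma,0)/\sqrt2$ and $\mathbf v=(0,0,\alpha\otimes\gamma)$. Then $\beta'\mathbf x=T$ and $\mathbf v'\mathbf x=(T^2-\tilde T^2)/2$, with $T,\tilde T$ independent standard normal. Hence

$$E(\mathbf v'\mathbf x\mid\beta'\mathbf x)=\{(\beta'\mathbf x)^2-1\}/2 .$$

This parabola explains half the variance of $\mathbf v'\mathbf x$. Plotting a response that increases with $\beta'\mathbf x$ against the two projections gives one of Li's quasi-helices. There is one for each pair $(\alpha,\gamma)$, and so there are $\exp(c\sqrt p)$ well-separated ones.

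**1.2. High-dimensional regressors.** Let $\tilde{\mathbf x}$ be an independent copy of $\mathbf x$. Our basic condition is that, for some $1/2\le a<1$,

$$\sup_p E\,|\mathbf x'\tilde{\mathbf x}/p^{a}|^k<\infty\qquad\text{for every }k.\tag{1.2}$$

We fix an arbitrarily small $\delta>0$ and write

$$\lambda=p^{a+\delta}.$$

Since $E(\mathbf x'\tilde{\mathbf x})^2=p$, the natural case is $a=1/2$. It holds whenever each moment of $\mathbf e'\mathbf x$ is bounded uniformly over $p$ and unit vectors $\mathbf e$; to see this, condition on $\tilde{\mathbf x}$ and use Minkowski's inequality. This covers log-concave regressors, regressors with exponential tails, and polynomial features of fixed degree in normal variables. Condition (1.2) also allows some projections to have unbounded moments of every order above two.

Under (1.2) we prove a central limit theorem for arbitrary finitely supported priors, conditional on $O(\lambda)$ nats of information (Theorem 3.1). We also give a global search, to fixed accuracy, that takes time $e^\lambda$ (Theorem 5.1). Under a further concentration condition, we bound the metric entropy of all smooth nonlinear trends by $4\lambda$ (Theorem 4.1), and extend the Hall–Li theorem for such trends to priors whose cap probabilities are far below $e^{-\lambda}$ (Theorem 4.2).

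**1.3. Section outlines.** Section 2 introduces the measures of nonlinearity. Section 3 shows how to split a prior. Section 4 applies this to least squares and to the linearity condition, and shows that the exponent is sharp. Section 5 presents the search and its lower bound. Section 6 is a summary. The longer proofs are in the Appendix.

**1.4. Background.** Under the linearity condition, least squares recovers the direction of $\beta$ without knowledge of the link [Brillinger (1983), Li and Duan (1989)]. Diaconis and Freedman (1984), Hall and Li (1993) and Leeb (2013) showed that uniformly random directions give nearly normal projections and nearly linear regressions. Their main assumptions are also near orthogonality and concentration of length, but their proofs use the rotation invariance of the prior. Wen, Hu, Lu, Fan and Misiakiewicz (2025) analyze the nonnormal components that survive in quadratic features such as those of Example 1.1.

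On the computational side, moments in all directions can be certified up to a constant factor for sub-Gaussian laws [Diakonikolas, Hopkins, Pensia and Tiegel (2024)] and for log-concave laws [Storozhenko (2026)]. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan (2024) certify anticoncentration for nearly independent coordinates. For the class (1.2), we know of no earlier bound on the entropy or on the search that improves on an $\exp(O(p))$ net of the sphere.

Several ingredients have precedents.

- Eldan (2020) and El Alaoui and Montanari (2022) split a measure into pieces of small covariance, and Austin (2018) splits one into concentrated pieces. Lemma 3.1 controls the variances of all polynomials. Its proof uses the relation between convex envelopes and maximal correlation in Anantharam, Gohari, Kamath and Nair (2013).
- The recursion in Lemma 3.2 parallels one used by Liu and Li (2022) under a Poincaré inequality.
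- Deducing normality from high cumulants alone is the method of Janson (1988).
- The search uses a multiplicative weights device of Hardt and Rothblum (2010).

Square-root bounds for related problems on low-rank matrices were obtained by Lovett (2016) and by Barak, Kothari and Steurer (2017).

## 2. Measures of nonlinearity in $\mathbf x$

For a unit vector $\mathbf b$, Li's measure is the maximum of $\operatorname{var}E(\mathbf v'\mathbf x\mid\mathbf b'\mathbf x)$ over unit vectors $\mathbf v\perp\mathbf b$. In practice the trend is estimated by slicing or smoothing. We build the smoothing into the definition.

DEFINITION 2.1. For $M>0$, let

$$\kappa^M_{\mathbf b}=\sup_{\mathbf v,h}\ \big\{2E[\mathbf v'\mathbf x\,h(\mathbf b'\mathbf x)]-E\,h(\mathbf b'\mathbf x)^2\big\},\tag{2.1}$$

where $\mathbf v\perp\mathbf b$ is a unit vector, and $h$ is bounded by $M$ and $M$-Lipschitz.

This is the largest share of the variance of an uncorrelated projection that such a trend can explain. It increases to $\kappa_{\mathbf b}$ as $M\to\infty$.

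DEFINITION 2.2. Let $\mathcal H$ be the class of twice continuously differentiable functions with $|h|,|\dot h|,|\ddot h|\le1$. The *bias vector* of $(\mathbf b,h)$ is

$$\mathbf r(\mathbf b,h)=E[\mathbf x\,h(\mathbf b'\mathbf x)]-E[\dot h(\mathbf b'\mathbf x)]\,\mathbf b .$$

If $E(y\mid\mathbf x)=h(\beta'\mathbf x)$, the population least squares slope is

$$\beta_{ls}=E[\dot h(\beta'\mathbf x)]\,\beta+\mathbf r(\beta,h).\tag{2.2}$$

For normal regressors $\mathbf r=0$, which is Brillinger's result. In general, the best $\mathbf v$ in (2.1) for a given smooth $h$ is the direction of the part of $\mathbf r(\mathbf b,h)$ orthogonal to $\mathbf b$.

Bessel's inequality gives $|E\mathbf xW|^2\le EW^2$ for any random variable $W$. Thus, for $h\in\mathcal H$, the map $\mathbf r(\cdot,h)$ is bounded by 2 and is 3-Lipschitz on the unit ball.

REMARK 2.1. Some smoothing is unavoidable. The uniform law on $\{-1,1\}^p$ satisfies all our conditions, but $\kappa_{\mathbf b}=1$ for almost every $\mathbf b$, because $\mathbf b'\mathbf x$ determines $\mathbf x$.

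## 3. Splitting a prior

We treat $d$ directions at once, with $d$ fixed. They form the columns of a $p\times d$ matrix $B$, which we also regard as a point of $R^{pd}$. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries.

Let $Z=B+\lambda^{-1/2}N$, where $N$ is standard normal in $R^{pd}$. For every polynomial $f$ there is a unique polynomial $f^\circ$ with $E[f^\circ(Z)\mid B]=f(B)$ for all $B$. Expansion in Hermite polynomials gives

$$\operatorname{var}[f^\circ(Z)\mid B]=Df(B),\qquad Df=\sum_{j\ge1}\frac{|\nabla^jf|^2}{j!\,\lambda^j}.\tag{3.1}$$

For Section 5 we need a relaxation of the notion of a prior. A *pseudo-expectation of order $m$* is a linear functional $\mathcal E$ on polynomials of degree at most $2m$, such that $\mathcal E1=1$ and $\mathcal Ef^2\ge0$ when $\deg f\le m$. It obeys the Cauchy–Schwarz inequality. Its cumulants are defined from its moments by the usual formulas.

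DEFINITION 3.1. A pseudo-expectation of order $m$ is *$L$-regular* if

$$\mathcal Ef^2-(\mathcal Ef)^2\le L\,\mathcal EDf\qquad\text{whenever }\deg f\le m.\tag{3.2}$$

A prior is $L$-regular if its expectation satisfies (3.2) for every $m$.

Taking $f$ linear shows that regularity implies $\operatorname{cov}(B)\le(L/\lambda)I$.

LEMMA 3.1. *Let $B$ have a finitely supported law $\pi$, with $|B|^2\le d$. There is a finite-valued random label $J$ with mutual information $I(B;J)\le d\lambda$ such that each conditional law of $B$ given $J$ is $2$-regular.*

PROOF. For a law $\nu$ on the support of $\pi$, let $H(\nu)$ be its entropy, and let $I(\nu)$ be the mutual information between $B\sim\nu$ and $Z$. Comparison with the law of $\lambda^{-1/2}N$ gives $0\le I(\nu)\le d\lambda/2$.

The function $F=2I-H$ is continuous on a simplex. By Carathéodory's theorem, some finite mixture $\pi=\sum w_j\nu_j$, with all $w_j>0$, minimizes $\sum w_jF(\nu_j)$ among finite mixtures equal to $\pi$. Let $J$ be its label. Comparison with the trivial mixture gives

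$$I(B;J)=H(\pi)-\sum w_jH(\nu_j)\le2I(\pi)\le d\lambda .$$

Fix $\nu=\nu_j$ and a polynomial $f$ with $E_\nu f=0$. Replacing $\nu$ by the equal mixture of $(1+tf)\nu$ and $(1-tf)\nu$ cannot lower the minimum. Therefore

$$0\le\frac{d^2}{dt^2}F\big((1+tf)\nu\big)\Big|_{t=0}=E_\nu f^2-2E_\nu\{E(f\mid Z)^2\}.$$

It follows from this and (3.1) that

$$E_\nu f^2\le2E_\nu\operatorname{var}(f\mid Z)\le2E_\nu\{f(B)-f^\circ(Z)\}^2=2E_\nu Df.\qquad\square$$

Regularity makes the cumulant tensors $\Gamma_k$ of $B$ small. The next lemma is proved in Section A.1.

LEMMA 3.2. *If $\mathcal E$ is $L$-regular of order $m$ and $\mathcal E|B|^2\le d$, then $|\Gamma_k|^2\le C\lambda^{1-k}$ for $2\le k\le m$, where $C$ depends only on $k,L,d$.*

Under (1.2), the moment tensors of $\mathbf x$ have squared norm $O(p^{ak})$. The $k$th cumulant of $B'\mathbf x$, given $\mathbf x$, is then typically $O(\lambda^{1/2}p^{-k\delta/2})$. This tends to zero only for large $k$. That is enough, because a law whose high cumulants all vanish is normal.

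Let $\rho$ be the bounded Lipschitz distance between laws, defined by test functions that are bounded by 1 and 1-Lipschitz. Given $\mathcal E$, let $G$ be a normal random matrix with the same first two moments. Let $\mathcal N_{\mathbf x}$ be the law of $G'\mathbf x$ for fixed $\mathbf x$.

PROPOSITION 3.1. *Given $a,\delta,d,L$ and $\epsilon>0$, there is an integer $m\ge3$ with the following property. Suppose that*

1. *$E\mathbf x\mathbf x'\le2I$, and $E|\mathbf x'\tilde{\mathbf x}|^k\le Kp^{ak}$ for $k\le m$;*
2. *$\mathcal E$ is $L$-regular of order $m$, and $\mathcal E|B|^2\le d$;*
3. *for each $\mathbf x$, $\sigma_{\mathbf x}$ is a law on $R^d$ whose moments of order at most $m$ are within $1/p$ of the $\mathcal E$-moments of $B'\mathbf x$.*

*Then $E\rho(\sigma_{\mathbf x},\mathcal N_{\mathbf x})\le\epsilon$ for all $p\ge p_0(a,\delta,d,L,\epsilon,K)$.*

The proof, in Section A.2, does not require $\mathbf x$ to be standardized. Combining the proposition with Lemma 3.1 gives our basic theorem.

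THEOREM 3.1. *Assume (1.2). Let $B$ be independent of $\mathbf x$, with any finitely supported law for which $|B|^2\le d$. There is a label $J$, with $(B,J)$ independent of $\mathbf x$ and $I(B;J)\le d\lambda$, such that*

$$\max_j\ E\,\rho\big(\operatorname{law}(B'\mathbf x\mid J=j,\mathbf x),\ \mathcal N_{j,\mathbf x}\big)\to0 .$$

*Here $\mathcal N_{j,\mathbf x}$ is the normal law with the same conditional mean and covariance. The convergence is uniform over the law of $B$.*

REMARK 3.1. The label is constructed from the prior alone. One splitting serves every regressor that satisfies (1.2).

## 4. Least squares bias and the linearity condition

A mixture of two normal laws with nonproportional covariances can be confounded along most directions. To exclude such cases, we assume in this section that

$$\tau_p=\sup_P\frac{E|\mathbf x'P\mathbf x-\operatorname{tr}P|}{\operatorname{tr}P+\lambda}\to0,\tag{4.1}$$

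where $P$ ranges over orthogonal projections. A sufficient condition is

$$\operatorname{var}(\mathbf x'P\mathbf x)\le C\sqrt p\,\operatorname{tr}P.\tag{4.2}$$

This holds for independent coordinates with bounded fourth moments. It holds for log-concave laws by the Poincaré inequality of Klartag (2023).

THEOREM 4.1. *Assume (1.2) and (4.1). For each $\epsilon>0$ and all large $p$, there is a set of at most $e^{4\lambda}$ vectors that contains a point within $\epsilon$ of $\mathbf r(\mathbf b,h)$ for every unit vector $\mathbf b$ and every $h\in\mathcal H$.*

By (2.2), Brillinger's identity then holds within $\epsilon$ in every direction, after adding a vector from a list that depends only on the regressor and on $\epsilon$.

The next theorem replaces the flat prior by any prior that is sufficiently spread out.

THEOREM 4.2. *Assume (1.2) and (4.1). Let $\beta$ have a prior $\pi$ on the unit sphere such that*

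$$\lambda^{-1}\log\sup_{|\mathbf e|=1}\pi(\mathbf e'\beta\ge\epsilon)\to-\infty\qquad\text{for each }\epsilon>0.\tag{4.3}$$

*Then $\sup_{h\in\mathcal H}|\mathbf r(\beta,h)|\to0$ in $\pi$-probability. Consequently $\kappa^M_\beta\to0$ in $\pi$-probability for every fixed $M$.*

The proofs are in Sections A.3 and A.4. The prior needs no symmetry or independence, and it may be chosen with full knowledge of the law of $\mathbf x$. The flat prior has cap probabilities $e^{-cp}$. When $a=1/2$, it suffices that they be at most $\exp(-p^{1/2+2\delta})$.

EXAMPLE 4.1 (Sharpness). Return to Example 1.1. All projections are quadratic polynomials in normal variables, so (1.2) holds with $a=1/2$. The Gaussian Poincaré and Cauchy–Schwarz inequalities give

$$\operatorname{var}(\mathbf x'P\mathbf x)\le4E\{(1+|\xi|^2+|\zeta|^2)|P\mathbf x|^2\}\le Cq\operatorname{tr}P,$$

so (4.2) holds as well.

Integration by parts gives $\mathbf r(\beta,\cos)=-\tfrac12e^{-1/2}\mathbf v$. For small $\epsilon$, the set in Theorem 4.1 therefore needs $\exp(c\sqrt p)$ elements.

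Now draw $\alpha,\gamma$ independently and uniformly. Both $\beta$ and $\mathbf v$ have cap probabilities at most $2\exp(-q\epsilon^2/4)$, while $\kappa^M_\beta$ is bounded away from zero. Thus Theorem 4.2 fails if $\lambda$ in (4.3) is replaced by any sequence that is $o(\sqrt p)$.

Finally, take $B=(\beta,\mathbf v)$, with $\alpha,\gamma$ rounded to a $1/p$-net of the sphere, and suppose that $I(B;J)=o(\sqrt p)$. By (A.4.1) below, $E(B\mid J)\to0$ in mean square. The conclusion of Theorem 3.1 would then make the law of $(T,(T^2-\tilde T^2)/2)$ a limit of mixtures of centered normal laws. This is impossible, since that law is not symmetric about the origin.

## 5. Searching for quasi-helices

We now drop (4.1). Call $B$ a *frame* if $B'B=I_d$. Fix functions $\phi_1,\dots,\phi_s$ of $(u,y)\in R^d\times R$ that are bounded by 1, are 1-Lipschitz in $u$, and can be evaluated efficiently. Put

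$$\Phi(B)=\big(E\phi_l(B'\mathbf x,y)\big)_{l\le s}.$$

No model relating $y$ to $\mathbf x$ is assumed.

THEOREM 5.1. *Assume (1.2), and fix $\epsilon,\delta>0$. There is a randomized algorithm that uses polynomially many observations of $(\mathbf x,y)$, runs in time at most $\exp(p^{a+\delta})$ for large $p$, and returns a list of frames whose length does not depend on $p$. With probability tending to one, for every frame $B$ the list contains a frame $\hat B$ with $|\Phi(\hat B)-\Phi(B)|_\infty\le\epsilon$.*

COROLLARY 5.1. *Assume (1.2), and fix $M$. With the same sample, time and probability guarantees, one can find:*

(i) *a unit vector $\hat{\mathbf b}$ with $\kappa^M_{\hat{\mathbf b}}\ge\sup_{\mathbf b}\kappa^M_{\mathbf b}-\epsilon$, together with a direction and a trend that attain this bound;*

(ii) *if $|y|\le M$, a frame $\hat B$ and a link $\hat g$ that minimize $E\{y-g(B'\mathbf x)\}^2$ to within $\epsilon$, over all frames and all links that are bounded by $M$ and $M$-Lipschitz.*

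PROOF. By Chebyshev's inequality and the Arzelà–Ascoli theorem, it suffices to consider a finite set of trends or links that does not depend on $p$. Truncating $\mathbf v'\mathbf x$ at level $T$ changes (2.1) by at most $2M/T$. After rescaling, the objectives are coordinates of a vector $\Phi$. Choose the best frame and function by sample averages, which are uniformly accurate (Section A.5). □

**5.1. The procedure.** We look for a regular pseudo-expectation that reproduces a target value of $\Phi$. Proposition 3.1 then lets us replace it by a normal law, from which we can sample. The prior used in Section 3 is no longer available, so the $O(\lambda)$ pieces of information that make it regular are found by enumeration.

Take $m$ from Proposition 3.1 with $L=20$. Draw $n=p^{2m}$ observations, and replace $\mathbf x_i$ by 0 whenever $|\mathbf x_i|>p$. Let $\Phi_n$ be the resulting sample version of $\Phi$. Repeat what follows for each target $t$ in an $\epsilon$-grid of $[-1,1]^s$.

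Let $\mathcal K$ be the set of pseudo-expectations of order $m$ such that:

- $\mathcal EB'B=I_d$, and every monomial has pseudo-expectation in $[-1,1]$;
- there are laws $\sigma_1,\dots,\sigma_n$ on a grid of mesh $p^{-m-1}$ in $[-p,p]^d$, where the moments of $\sigma_i$ of order at most $m$ are within $1/p$ of the $\mathcal E$-moments of $B'\mathbf x_i$, and

$$\Big|n^{-1}\sum_i\int\phi_l(u,y_i)\,\sigma_i(du)-t_l\Big|\le2\epsilon\qquad(l\le s).\tag{5.1}$$

We identify $\mathcal E$ with its vector of moments. Then $\mathcal K$ is compact and convex, and is described by a semidefinite program of polynomial size.

The search is a tree. Each node holds some $\mathcal E\in\mathcal K$ and a law $\mathsf P$ on $R^{pd}$. At the root, $\mathcal E$ is arbitrary and $\mathsf P=N(0,I/\lambda)$. A node is processed as follows.

1. If $\mathcal E$ is 20-regular, draw the normal matrix $G$, record $G(G'G)^{-1/2}$ if it is defined, and end the branch.
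2. Otherwise an eigenvector computation gives a polynomial $f$ that violates (3.2), has no constant term, and has a coefficient vector of length one. Let $c$ be a median of $p$ independent draws of $f^\circ(Z)$, with $Z\sim\mathsf P$.
3. Create two children by *correction*. In one, halve the density of $\mathsf P$ on $\{f^\circ\le c\}$ and renormalize. In the other, do the same on $\{f^\circ\ge c\}$.
4. Create a third child by a *cut*. Clip $c$ to $[-\sqrt{N_m},\sqrt{N_m}]$, where $N_m$ is the number of monomials of degree at most $m$, and put $\ell=(f-c)^2-10Df$. Replace $\mathcal E$ by its Euclidean projection on $\{\mathcal E^*\in\mathcal K:\mathcal E^*\ell\le0\}$.

Abandon a branch if its convex set is empty, or if it has more than $6d\lambda$ corrections or more than $p^{C_0}$ cuts. The constant $C_0$ is specified in Section A.5. Among the recorded frames, keep one whose value of $\Phi_n$ is nearest to $t$.

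REMARK 5.1. As is customary, we describe the eigenvector computations and convex programs as exact. They have polynomial size and can be solved to exponentially small error in polynomial time. The analysis needs only inverse polynomial accuracy.

**5.2. A lower bound.** The randomized exponential time hypothesis asserts that no randomized algorithm decides 3-SAT in $N$ variables in time $2^{o(N)}$.

THEOREM 5.2. *Assume this hypothesis, and let $1/2\le a<1$. There are a function $\phi$ as above, a number $\epsilon>0$, and a class of laws of $(\mathbf x,y)$ satisfying (1.2) uniformly, with the following property. For no $\delta>0$ does a randomized algorithm running in time $\exp(p^{a-\delta})$ maximize $E\phi(\mathbf b'\mathbf x,y)$ over unit vectors to within $\epsilon$, with probability at least $2/3$, throughout the class.*

The proof is in Section A.6.

## 6. Conclusion

For regressors satisfying (1.2) with $a=1/2$, the same scale governs four questions about nonlinear confounding.

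1. *Normality.* Information of order $p^{1/2+\delta}$ about the directions makes the indices conditionally normal in the limit.
2. *Bias.* Under (4.1), the least squares biases for bounded smooth links have metric entropy at most of this order.
3. *Priors.* Under (4.1), the smoothed linearity condition holds with prior probability tending to one whenever (4.3) holds.
4. *Search.* A nearly strongest smooth nonlinear trend, or a nearly best bounded Lipschitz multi-index fit to a bounded response, can be found in time $\exp(p^{1/2+\delta})$.

The results concern fixed accuracy. The order $m$ comes from a compactness argument, and the search is not proposed as a practical routine. Its lower bound is for a general index and for regressors with some heavy-tailed projections. We have not proved that bound for $\kappa^M$ itself, or for light-tailed regressors.

## APPENDIX

**A.1. Proof of Lemma 3.2.** Define symmetric tensors $A_j(B)$, $j\le m$, by the formal expansion

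$$\frac{e^{\langle t,B\rangle}}{\mathcal Ee^{\langle t,B\rangle}}=\sum_j\frac{\langle A_j(B),t^{\otimes j}\rangle}{j!}.$$

These are the Appell polynomials of $\mathcal E$. Applying $\mathcal E$ shows that $\mathcal EA_j=0$ for $j\ge1$. Multiplying by $B$ and then applying $\mathcal E$ gives the gradient of the cumulant generating function, so

$$\Gamma_{j+1}=\mathcal E(B\otimes A_j).\tag{A.1.1}$$

Differentiating in $B$ shows that, for a symmetric $j$-tensor $R$,

$$\nabla^i\langle R,A_j\rangle=\frac{j!}{(j-i)!}\,R[A_{j-i}],$$

where the bracket denotes contraction over $j-i$ indices.

We claim that

$$\mathcal E\langle R,A_j\rangle^2\le c_j\lambda^{-j}|R|^2.\tag{A.1.2}$$

This holds for $j=0$ with $c_0=1$. Suppose it holds below $j$. Applying it to each slice of $R$ gives $\mathcal E|R[A_{j-i}]|^2\le c_{j-i}\lambda^{i-j}|R|^2$. Then (3.2) yields (A.1.2) with

$$c_j=L\sum_{i=1}^j\frac1{i!}\Big(\frac{j!}{(j-i)!}\Big)^2c_{j-i}.$$

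Let $B_l$ be a coordinate of $B$. By the Cauchy–Schwarz inequality and (A.1.2), $|\mathcal E(B_lA_j)|^2\le c_j\lambda^{-j}\mathcal EB_l^2$. Sum over $l$ and use (A.1.1). □

**A.2. Proof of Proposition 3.1.** We use the theorem of Marcinkiewicz (1939): if $e^{Q}$ is a characteristic function and $Q$ is a polynomial, then $\deg Q\le2$. It has the following consequence.

*Claim.* Given $k_0\ge4$, $r$, $V$ and $\eta>0$, there are $m\ge r$ and $\eta_1>0$ with this property. If a univariate pseudo-expectation of order $m$ has cumulants $\gamma_2\le V$ and $|\gamma_k|\le\eta_1$ for $k_0\le k\le m$, then $|\gamma_k|\le\eta$ for $3\le k\le r$.

Suppose not, and take counterexamples with $m\to\infty$ and $\eta_1\to0$. Then $\theta=\max_{3\le k<k_0}|\gamma_k|^{1/k}$ stays away from zero. Center the variable and divide it by $\theta$. Along a subsequence all cumulants converge. The limits vanish for $k\ge k_0$, and one of those with $3\le k<k_0$ has absolute value one.

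The limiting moments have positive semidefinite Hankel matrices. By Hamburger's theorem they are the moments of a law. Their exponential generating series is the exponential of a polynomial of degree at least three. It converges everywhere, so it is the moment generating function of that law. This contradicts Marcinkiewicz's theorem and proves the claim.

Now $E\,\mathcal E|B'\mathbf x|^2\le2d$. Hence $\mathcal E|B'\mathbf x|^2\le V=16d/\epsilon$ outside a set of probability $\epsilon/8$.

The normal laws on $R^d$ with second moment at most $V$ form a compact family, and each is determined by its moments. So there are $r$ and $\eta_2>0$ such that any law whose moments up to order $r$ are within $\eta_2$ of those of a member is within $\epsilon/2$ of it in $\rho$.

By polarization, there is a finite set $U$ of unit vectors in $R^d$ such that the joint cumulants of $B'\mathbf x$ up to order $r$ are fixed linear combinations of the cumulants $\gamma_k(u,\mathbf x)$ of $u'B'\mathbf x$, $u\in U$. Choose $\eta$ so that the bounds $|\gamma_k(u,\mathbf x)|\le\eta$, for $3\le k\le r$ and $u\in U$, together with $\mathcal E|B'\mathbf x|^2\le V$, put the moments up to order $r$ within $\eta_2/2$ of those of $\mathcal N_{\mathbf x}$. Take $k_0>\max(3,1+a/\delta)$, and obtain $m$ and $\eta_1$ from the claim.

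Let $s(\mathbf x)$ be the sign of $\gamma_k(u,\mathbf x)$. By Lemma 3.2,

$$\begin{aligned}E|\gamma_k(u,\mathbf x)|&=\big\langle\Gamma_k,\ E\,s(\mathbf x)(\mathbf xu')^{\otimes k}\big\rangle\\&\le|\Gamma_k|\,\big\{E\,s(\mathbf x)s(\tilde{\mathbf x})(\mathbf x'\tilde{\mathbf x})^k\big\}^{1/2}\le C\sqrt K\,p^{(a+\delta-k\delta)/2}.\end{aligned}$$

This tends to zero for $k_0\le k\le m$. For large $p$, all these cumulants are therefore at most $\eta_1$ in absolute value, outside a further set of probability $\epsilon/8$.

Off the two exceptional sets, the claim and assumption 3 give $\rho(\sigma_{\mathbf x},\mathcal N_{\mathbf x})\le\epsilon/2$ once $1/p\le\eta_2/2$. Since $\rho\le2$ everywhere, the result follows. □

**A.3. Proof of Theorem 4.1.** For $h_1,h_2\in\mathcal H$,

$$|\mathbf r(\mathbf b,h_1)-\mathbf r(\mathbf b,h_2)|\le\{E(h_1-h_2)^2(\mathbf b'\mathbf x)\}^{1/2}+E|\dot h_1-\dot h_2|(\mathbf b'\mathbf x).$$

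By Chebyshev's inequality and the Arzelà–Ascoli theorem, $\mathcal H$ can be replaced, to any fixed accuracy, by a finite set that does not depend on $p$ or $\mathbf b$. We may therefore fix $h$.

Let $\nu$ be a 2-regular law of $B=(\mathbf b,\mathbf w)$, where $|\mathbf b|,|\mathbf w|\le1$. Put $\mathbf u=\mathbf w-E_\nu\mathbf w$. We first show that, uniformly over such $\nu$,

$$E_\nu\,\mathbf u'\mathbf r(\mathbf b,h)=o(1).\tag{A.3.1}$$

A positive semidefinite matrix $S$ is the integral, over $0<t<\|S\|_{op}$, of its spectral projections on $(t,\infty)$. Hence (4.1) gives

$$E|\mathbf x'S\mathbf x-\operatorname{tr}S|\le\tau_p(\operatorname{tr}S+\lambda\|S\|_{op}).\tag{A.3.2}$$

Let $A=E_\nu\mathbf u\mathbf b'$. The matrices $\operatorname{cov}(\mathbf w\pm\mathbf b)$ have trace at most 4 and operator norm at most $4/\lambda$. By polarization, $E|\mathbf x'A\mathbf x-\operatorname{tr}A|=o(1)$.

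Let $(G_1,G_2)$ be normal with the first two moments of $\nu$. Proposition 3.1 and Gaussian integration by parts give

$$\begin{aligned}E_\nu E[\mathbf u'\mathbf x\,h(\mathbf b'\mathbf x)]&=E[(G_2-EG_2)'\mathbf x\;h(G_1'\mathbf x)]+o(1)\\&=E[\mathbf x'A\mathbf x\;\dot h(G_1'\mathbf x)]+o(1)\\&=\operatorname{tr}A\cdot E_\nu E\dot h(\mathbf b'\mathbf x)+o(1).\end{aligned}$$

To justify the first line, truncate the linear factor at level $T$. This costs at most $1/T$ on each side and leaves a bounded Lipschitz function. The last line uses the proposition again, with $\dot h$.

Applying (3.2) to the polynomial $\mathbf u'\mathbf b$ gives

$$E_\nu(\mathbf u'\mathbf b-\operatorname{tr}A)^2\le2(5/\lambda+p/\lambda^2)=o(1).$$

So $\operatorname{tr}A$ may be replaced by $\mathbf u'\mathbf b$ inside $E_\nu$. This proves (A.3.1).

Now let $\mathcal S$ be a maximal $\epsilon/2$-separated set of vectors $\mathbf r=\mathbf r(\mathbf b,h)$, and choose one $\mathbf b$ for each. Let $B=(\mathbf b,\mathbf r/2)$ be uniform over these choices, and take $J$ from Lemma 3.1. Applying (A.3.1) to each conditional law gives

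$$E|\mathbf r-E(\mathbf r\mid J)|^2\to0.\tag{A.3.3}$$

The point of $\mathcal S$ nearest to $E(\mathbf r\mid J)$ therefore equals $\mathbf r$ with probability tending to one. By Fano's inequality,

$$(1-o(1))\log\#\mathcal S-\log2\le I(B;J)\le2\lambda .$$

Thus $\#\mathcal S\le e^{3\lambda}$ for large $p$. The union of these sets over the finitely many $h$ has the required properties. □

**A.4. Proof of Theorem 4.2.** As above, we may fix $h$. Rounding $\beta$ to a $1/p$-net of the sphere preserves (4.3) and changes $\mathbf r=\mathbf r(\beta,h)$ by at most $3/p$. So we may assume that $\pi$ has finite support.

Apply Lemma 3.1 to $B=(\beta,\mathbf r/2)$, and write $\bar\beta,\bar{\mathbf r}$ for the conditional means given $J$. Relation (A.3.3) holds as before. It remains to show that $E|\bar{\mathbf r}|^2\to0$.

Let $\mathbf e_J$ be a unit vector with $\mathbf e_J'\bar\beta=|\bar\beta|$, and let $\theta$ be the supremum in (4.3). The event $\{\mathbf e_J'\beta\ge\epsilon\}$ would have probability at most $\theta$ if $J$ and $\beta$ were independent. The data processing inequality gives

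$$E|\bar\beta|\le\epsilon+\Pr(\mathbf e_J'\beta\ge\epsilon)\le\epsilon+\frac{I(B;J)+\log2}{\log(1/\theta)}.\tag{A.4.1}$$

Hence $E|\bar\beta|\to0$.

Fix a conditional law $\nu$, and put $S=\operatorname{cov}_\nu(\beta)$. Then

$$|\bar{\mathbf r}|^2=E[\bar{\mathbf r}'\mathbf x\cdot E_\nu h(\beta'\mathbf x)]-E_\nu[\bar{\mathbf r}'\beta\cdot E\dot h(\beta'\mathbf x)].$$

Since $S\le(2/\lambda)I$, the second term is at most $2|\bar\beta|+o(1)$ in absolute value.

For the first term, Proposition 3.1 shows that the bounded function $E_\nu h(\beta'\mathbf x)$ is within $o(1)$, in $L^2$, of

$$E_Wh\big(\bar\beta'\mathbf x+(\mathbf x'S\mathbf x)^{1/2}W\big),\qquad W\sim N(0,1).$$

This differs from a constant by at most $|\bar\beta'\mathbf x|+|\mathbf x'S\mathbf x-\operatorname{tr}S|^{1/2}$. By (A.3.2), that bound has $L^2$ norm at most $|\bar\beta|+o(1)$. Since $E\mathbf x=0$, the first term is also at most $2|\bar\beta|+o(1)$. Thus $E|\bar{\mathbf r}|^2\le4E|\bar\beta|+o(1)\to0$.

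Finally, $E[\mathbf v'\mathbf x\,h(\beta'\mathbf x)]=\mathbf v'\mathbf r(\beta,h)$ when $\mathbf v\perp\beta$. Every trend in (2.1) is uniformly within $\epsilon$ of $C(M,\epsilon)$ times a member of $\mathcal H$. Hence $\kappa^M_\beta\to0$ in probability. □

**A.5. Proof of Theorem 5.1.** We prove accuracy $5\epsilon$ in time $\exp(O(\lambda\log p))$. Replacing $\epsilon$ by $\epsilon/5$ and $\delta$ by $\delta/2$ then gives the theorem.

*The sample.* Since $\Pr(|\mathbf x|>p)\le1/p$, truncation changes $\Phi$ by $o(1)$. For $k\le m$,

$$E\Big[n^{-2}\sum_{i,j}|\mathbf x_i'\mathbf x_j|^k\Big]\le E|\mathbf x'\tilde{\mathbf x}|^k+p^{2k}/n=O(p^{ak}).$$

The sample second moment matrix has mean at most $I$ and mean squared error at most $p^4/n$. So the empirical law satisfies assumption 1 of Proposition 3.1, with $K$ bounded in probability.

When the sample second moment matrix is at most $2I$, the coordinates of $\Phi_n$, like those of $\Phi$, are $\sqrt2$-Lipschitz. Hoeffding's inequality on a $1/p$-net of the frames then shows that $\Phi_n-\Phi\to0$ uniformly, in probability.

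Condition on the sample. Fix a target $t$ and a frame $B^*$ with $|\Phi_n(B^*)-t|_\infty\le\epsilon$. Evaluation at $B^*$ is an element $\mathcal E_*$ of $\mathcal K$: take $\sigma_i$ to be the point mass at the grid point nearest to $B^{*\prime}\mathbf x_i$.

*A successful branch.* At a nonterminal node, follow the cut if

$$\{f(B^*)-c\}^2\le10Df(B^*).\tag{A.5.1}$$

Otherwise follow the correction that lowers the density on the side of $c$ away from $f(B^*)$.

At any given node, both $\{f^\circ\le c\}$ and $\{f^\circ\ge c\}$ have $\mathsf P$-probability at least $1/3$, except with probability exponentially small in $p$. A branch has polynomial length, so we may assume this along the chosen branch.

*Corrections.* Let $\mathsf Q=N(B^*,I/\lambda)$. At the root, the Kullback–Leibler divergence $KL(\mathsf Q\|\mathsf P)$ equals $d\lambda/2$. If (A.5.1) fails, then by (3.1) and Chebyshev's inequality the set $F$ whose density is halved has $\mathsf Q(F)\le1/10$. The divergence changes by

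$$\mathsf Q(F)\log2+\log\{1-\mathsf P(F)/2\}\le\frac{\log2}{10}-\frac16<-\frac1{11}.$$

Cuts leave $\mathsf P$ unchanged. So the branch has at most $6d\lambda$ corrections.

*Cuts.* In this paragraph, constants depend only on $m,d,a,\delta$. Since $|f(B^*)|\le\sqrt{N_m}$, clipping $c$ preserves (A.5.1). Thus $\mathcal E_*\ell\le0$, and the new convex set contains $\mathcal E_*$. Since $f$ violates (3.2) with $L=20$,

$$\mathcal E\ell\ge\mathcal Ef^2-(\mathcal Ef)^2-10\,\mathcal EDf>10\,\mathcal EDf\ge\frac{10}{m!\,\lambda^m}\sum_{1\le|\alpha|\le m}(\mathcal E\partial^\alpha f)^2,$$

where $\alpha$ is a multi-index of degree $|\alpha|$.

The linear map from the coefficients of $f$ to the numbers $\mathcal E\partial^\alpha f/\alpha!$ has the form $I+R$. The matrix $R$ has bounded entries and polynomial size. It strictly lowers degree, so $R^m=0$. Hence $(I+R)^{-1}$ has polynomially bounded norm, and $\mathcal E\ell\ge p^{-C}$.

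The coefficients of $\ell$ are polynomially bounded, so the projection moves $\mathcal E$ by at least $p^{-C'}$. It therefore lowers $|\mathcal E-\mathcal E_*|^2$ by at least $p^{-2C'}$. Corrections leave $\mathcal E$ unchanged, and $\mathcal K$ has polynomial diameter. So the branch has at most $p^{C_0}$ cuts, for a suitable $C_0$.

*The output.* The chosen branch is never abandoned, and so it ends at a 20-regular $\mathcal E\in\mathcal K$. By (5.1) and Proposition 3.1, applied to the empirical law,

$$|E\Phi_n(G)-t|_\infty\le3\epsilon .$$

Since $\operatorname{cov}(G)\le(20/\lambda)I$, the Gaussian Poincaré inequality shows that the entries of $\Phi_n(G)$ and of $G'G$ have variance $O(1/\lambda)$. Also $EG'G=I_d$. With probability tending to one, the recorded frame therefore has $\Phi_n$ within $3\epsilon+o(1)$ of $t$.

The number of targets is fixed, and every frame has $\Phi_n$ within $\epsilon$ of some target. This gives accuracy $5\epsilon$.

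*Running time.* A node is specified by its depth and by the positions and types of at most $6d\lambda$ corrections. So there are $\exp(O(\lambda\log p))$ nodes. Each $\mathsf P$ can be sampled by rejection from $N(0,I/\lambda)$, with acceptance probability at least $2^{-6d\lambda}$. Allowing $p\,2^{6d\lambda}$ trials per draw fails with exponentially small probability. All other work at a node takes polynomial time. □

**A.6. Proof of Theorem 5.2.** We use the following standard consequence of the hypothesis. There are $\Delta$ and $\eta>0$ such that, for every $\delta>0$, no randomized algorithm running in time $\exp(N^{1-\delta})$ finds a cut within $\eta N$ of the maximum in all $N$-vertex graphs of degree at most $\Delta$. It follows from the sparsification lemma [Impagliazzo, Paturi and Zane (2001)], the nearly linear size PCP theorem [Dinur (2007)], and the linear reductions of Papadimitriou and Yannakakis (1991).

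Given such a graph, put $p=\lceil N^{1/a}\rceil$. Give each vertex $2\Delta$ slots, one for each incident edge and the rest empty. Choose a vertex $i$ and one of its slots uniformly, and let $s,\tilde s$ be independent random signs. With $\mathbf e_i$ the coordinate vectors of $R^N$, set

$$(\mathbf x_0,y)=\begin{cases}\big(\sqrt{N/2}\,(s\mathbf e_i+\tilde s\mathbf e_j),\ s\tilde s\big)&\text{if the slot holds the edge }ij,\\ \big(\sqrt N\,s\mathbf e_i,\ 0\big)&\text{if it is empty.}\end{cases}$$

Append $p-N$ independent standard normal coordinates to obtain $\mathbf x$. Then $\mathbf x$ is standardized and easy to simulate. It satisfies (1.2) because $|\mathbf x_0|^2=N\le p^a$.

Let $\psi(u)=\min(|\,|u|-1|,1)$, and define

$$\phi(u,-1)=\min(|u|/\sqrt2,1),\qquad\phi(u,1)=0,\qquad\phi(u,0)=-15\psi(u).$$

For a unit vector $\mathbf b$, put $u_i=\sqrt N\,b_i$ for $i\le N$. Let $\omega\le1$ be the length of the remaining part of $\mathbf b$. Put $t_i=E\psi(u_i+\omega W)$, with $W$ standard normal.

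Since $\psi$ is 1-Lipschitz, $t_i\ge\psi(u_i)-\omega$. Also $u_i+\omega W$ lies within $\omega/4$ of $\{-1,1\}$ with probability at most $0.4$ when $\omega>0$, so $t_i\ge0.15\,\omega$. Together these give

$$\psi(u_i)+\omega\le15t_i .$$

Cut the graph according to the signs of the $u_i$. Given the edge $ij$ and $y=-1$, the mean of $\phi$ is at most

$$1\{ij\text{ is cut}\}+\psi(u_i)+\psi(u_j)+\omega .$$

Each vertex has at most $\Delta$ edges and at least $\Delta$ empty slots. Therefore

$$2N\Delta\,E\phi(\mathbf b'\mathbf x,y)\le\#\{\text{cut edges}\}+\Delta\sum_i\{\psi(u_i)+\omega-15t_i\}\le\#\{\text{cut edges}\}.$$

Equality holds when all $u_i=\pm1$. A vector within $\eta/(2\Delta)$ of the maximum thus gives a cut within $\eta N$ of the maximum. Dividing $\phi$ by 15 puts it in the required class. Since $p^{a-\delta}=O(N^{1-\delta/a})$, the theorem follows. □
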